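# The Optimal Cost of Confidence in Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of returning one $\varepsilon$-stationary point of a smooth nonconvex function, with probability $1-\delta$, from a fixed budget of stochastic gradients. The optimal budget is known for constant $\delta$. We determine it for every $\delta\le 1/16$, up to a constant factor. For smoothness $L$, initial gap $\Delta$ and noise variance $\sigma^2$, it is

$$
\frac{\Delta L}{\varepsilon^2}+\frac{\Delta L\sigma^2}{\varepsilon^4}
+\left(\frac{\sigma^2}{\varepsilon^2}\log^2\frac{\Delta L}{\varepsilon^2}
+\frac{\sqrt{\Delta L}/\varepsilon}{\log(2+\sqrt{\Delta L}/\sigma)}\right)\log\frac1\delta .
$$

Confidence therefore has an additive cost, even under heavy tails, whereas the classical two-phase method pays a multiplicative one. Both terms in parentheses are necessary. The first is the cost of selecting a single point, and the second is the cost of ruling out an unnoticed ascent. The result extends to noise with a finite $p$-th moment for any $p\in(1,2]$.

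## 1 Introduction

In nonconvex stochastic optimization, a learner queries noisy gradients of an unknown smooth function $f$ and must return a point $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$. Under bounded variance, stochastic gradient descent (SGD) succeeds with constant probability after $O(\Delta L\varepsilon^{-2}+\Delta L\sigma^2\varepsilon^{-4})$ queries (Ghadimi and Lan, 2013). This is optimal (Arjevani et al., 2023).

Much less is known about small failure probabilities. The standard method repeats SGD $\log(1/\delta)$ times and validates the results, which multiplies the budget by $\log(1/\delta)$. Most later high-probability analyses bound an average of gradient norms along the trajectory. They do not say which iterate to return, and without convexity the iterates cannot be averaged.

**Summary of our results:**

- We determine the minimax budget jointly in $\Delta,L,\sigma,\varepsilon$ and $\delta$. The characterization includes two new lower bounds for arbitrary randomized algorithms (Section 2).
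- We show that one run of normalized SGD with clipped minibatches makes most iterates stationary. The leading term of its cost does not depend on $\delta$ (Section 3).
- We select one of these iterates at a cost linear in $\log(1/\delta)$, which completes the matching upper bound (Section 4).
- As a consequence, returning one stationary point is strictly harder than returning a list in which most points are stationary (Section 5).

### 1.1 Minimax complexity

Fix $p\in(1,2]$ and $\Delta,L,\sigma,\varepsilon>0$. An *instance* consists of a function $f:\mathbb R^d\to\mathbb R$ and an oracle. The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. A query at $x$ returns a fresh draw $g$ from a distribution determined by $x$, with

$$
\mathbb E\,g=\nabla f(x),\qquad \mathbb E\|g-\nabla f(x)\|^p\le\sigma^p .
$$

**Definition 1 (Minimax budget).** Let $N$ be the least $T$ such that, in every dimension, some randomized algorithm makes at most $T$ queries and satisfies $\mathbb P(\|\nabla f(\hat x)\|>\varepsilon)\le\delta$ on every instance.

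We use natural logarithms and write

$$
M=\frac{\Delta L}{\varepsilon^2},\qquad s=\frac\sigma\varepsilon,\qquad q=\frac p{p-1},\qquad \ell=\log\frac1\delta,\qquad \kappa=\log\Big(2+\frac{\sqrt M}{s}\Big).
$$

The symbols $c,C$ denote positive constants that depend only on $p$.

For any unit $u>0$, replacing $f$ by $y\mapsto (L/u^2)f(uy/L)$ makes $L=1$ and divides all gradients by $u$. With $u=\varepsilon$, the gap is $M$, the noise level is $s$ and the target accuracy is $1$.

### 1.2 Concentration

Besides Hoeffding's inequality, we use two standard bounds. For $\alpha\ge\pi$,

$$
\mathbb P(\mathrm{Bin}(b,\pi)\ge\alpha b)\le(e\pi/\alpha)^{\alpha b}. \tag{1}
$$

If $X_1,\dots,X_b$ are independent centered random vectors with $\|X_i\|\le B$ and $\mathbb E\|X_i\|^2\le V$, then in any dimension (Pinelis, 1994),

$$
\mathbb P\Big(\Big\|\frac1b\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{br^2}{2V+2Br/3}\Big). \tag{2}
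$$

### 1.3 Related work

**Returning a single point.** For $p=2$, the two-phase method of Ghadimi and Lan (2013) uses $O(M(1+s^2)\ell+s^2\ell^2/\delta)$ queries. Under light tails, the last term improves to $s^2\ell^2$. Madden et al. (2024) give a post-processing method for sub-Weibull noise. The recent SPECTRA method (arXiv:2612.46784) addresses certification of the returned point through a stopping rule.

**Averaged guarantees.** For sub-Gaussian noise, Liu et al. (2023) control the average squared gradient norm with $O(M(1+s^2)+s^2\ell)$ queries. For heavy tails, clipped and normalized methods are analyzed by Cutkosky and Mehta (2021), Sadiev et al. (2023), Nguyen et al. (2023) and Hübler et al. (2025). In those heavy-tailed bounds, a power of $\ell$ multiplies the leading term. Algorithm 1 uses the same ingredients, with a different tuning and analysis.

**Lower bounds.** Carmon et al. (2020) and Arjevani et al. (2023) treat constant $\delta$. We borrow their idea of a randomly rotated chain whose next direction is hidden by Bernoulli noise. We know of no earlier lower bound with the optimal dependence on $\delta$.

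**Fixed-budget selection.** Grossman and Moshkovitz (2016) find one good coin among many by using tests whose thresholds relax as the sample size doubles. Gong and Sellke (2023) give a sharp analysis and show that a squared logarithm is necessary for infinite-armed bandits. Algorithm 2 is this selection scheme applied to clipped gradients. The bandit lower bound does not transfer directly, because a smooth function that is bounded below always has approximate stationary points, and these must be hidden. Our likelihood calculation charges a drifting mean only for its variation about its final value. Komiyama et al. (2025) use such a decomposition for upper bounds in Gaussian bandits.

## 2 Characterizing the complexity

Define

$$
\Psi=M(1+s^q)+\ell\Big(s^q\log^2M+\frac{\sqrt M}{\kappa}\Big).
$$

**Theorem 1 (Minimax budget).** There is a universal constant $M_0$ such that, for all $p\in(1,2]$, $\sigma>0$, $\delta\in(0,1/16]$ and $M\ge M_0$,

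$$
c\,\Psi\le N\le C\,\Psi .
$$

The case $p=2$ is the formula in the abstract. Each of the three terms has its own lower bound.

**Theorem 2 (Lower bounds).** Under the assumptions of Theorem 1, the following hold for a constant $s_0=s_0(p)\ge1$.

- **(a)** $N\ge cM(1+s^q)$.
- **(b)** $N\ge c\,\ell\sqrt M/\kappa$, already in dimension one.
- **(c)** If $s\ge s_0$ and $\ell\ge\sqrt M$, then $N\ge c\,\ell s^q\log^2M$.

Part (a) is a rescaling of the result of Arjevani et al. (2023). Parts (b) and (c) are new. The proofs are in Appendices B and C.

The conditions in (c) lose nothing. If $\ell<\sqrt M$, then $\ell s^q\log^2M\le CMs^q$, which is covered by (a). Also, $s\mapsto s\log(2+\sqrt M/s)$ is increasing and $\log^3M\le C\sqrt M$, so

$$
s\log^2M\le C\sqrt M/\kappa\qquad\text{for } s\le s_0. \tag{3}
$$

Since $s^q\le Cs$ in this range, the case $s\le s_0$ is covered by (b). Hence Theorem 2 gives $N\ge c\Psi$.

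An algorithm that matches this bound must handle two difficulties.

**Ascent issue.** Take $L=1$ and steps of unit length. The gradient norm can grow by one per step, so $k$ misdirected steps can raise $f$ by order $k^2$. Bounding the fraction of misdirected steps is therefore not enough.

**Selection issue.** A random sample of iterates needs size of order $\ell$ to contain a stationary one with probability $1-\delta$. Validating each sampled iterate at confidence $1-\delta$ has a cost quadratic in $\ell$.

## 3 Addressing the ascent issue

We do not optimize constants. Put $A=2\cdot10^7$ and $\gamma=2400A^2$. In Sections 3 and 4 and Appendix A we use the unit $u=\varepsilon/(4\gamma)$. Thus $L=1$, the target accuracy is $4\gamma$, and $M$ and $s$ stand for $\Delta L/u^2$ and $\sigma/u$. This leaves $\kappa$ unchanged and changes $\Psi$ by at most a factor $C$.

Let $[y]_\tau=\tau y/\max(\tau,\|y\|)$ be the projection onto the ball of radius $\tau$. Let $v_\tau(x)=\mathbb E[g]_\tau$ be the mean clipped reply at $x$. Estimates of the following kind are standard (Zhang et al., 2020).

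**Lemma 3 (Clipping).** Let $\tau\ge\max(1,s^q)$.

1. At every $x$, $\mathbb E\|[g]_\tau-v_\tau(x)\|^2\le2s^p\tau^{2-p}\le2\tau$.
2. If $\|\nabla f(x)\|\le\tau/2$, then $\|v_\tau(x)-\nabla f(x)\|\le2$.
3. If $\|\nabla f(x)\|>\tau/2$, then $\|v_\tau(x)\|\ge\tau/2-s$.

*Proof.* Write $\xi=g-\nabla f(x)$, and note that $s^p\tau^{1-p}\le1$. Projection is nonexpansive, so

$$
\|[g]_\tau-[\nabla f(x)]_\tau\|\le\min(\|\xi\|,2\tau).
$$

The second moment of the right side is at most $s^p(2\tau)^{2-p}$, which gives part 1. Its first moment is at most $s$, which gives part 3. For part 2, take expectations in

$$
\|g-[g]_\tau\|\le(\|\xi\|-\tau/2)_+\le\|\xi\|^p(\tau/2)^{1-p}.\qquad\square
$$

Set

$$
W=\lceil\sqrt M\rceil,\quad n=W^2,\quad\lambda=\frac\ell n,\quad\tau=A\max(1,s^q),\quad
b=\Big\lceil6\tau+12A\lambda s^q+\frac{512\lambda W}{\kappa}\Big\rceil .
$$

> **Algorithm 1: Normalized descent with clipped minibatches**
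>
> Set $x_1=0$. For $t=1,\dots,n$:
> 1. Query $x_t$ exactly $b$ times. Let $\hat g_t$ be the average of the replies, each clipped at $\tau$.
> 2. Set $u_t=\hat g_t/\|\hat g_t\|$, with $u_t=0$ if $\hat g_t=0$.
> 3. Set $x_{t+1}=x_t-u_t$.

**Theorem 4 (Most iterates are stationary).** Algorithm 1 makes at most

$$
C\big(M(1+s^q)+\ell s^q+\ell\sqrt M/\kappa\big)
$$

queries. With probability at least $1-\delta^3$, at least $7n/8$ of the points $x_1,\dots,x_n$ have gradient norm at most $\gamma$.

Write $G_t=\|\nabla f(x_t)\|$, and define the *shortfall* of step $t$ by

$$
D_t=\big(G_t/2-\langle\nabla f(x_t),u_t\rangle\big)_+\le 3G_t/2 .
$$

We apply concentration only to the shortfalls truncated at $W$. Larger shortfalls are offset by the progress of neighboring steps, whose gradients must also be large.

**Lemma 5 (Truncated shortfall).** Conditionally on the past, $\mathbb E\exp(\lambda\min(D_t,W))\le e^{A\lambda}$.

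The proof is in Appendix A.

*Proof of Theorem 4.* The number of queries is $nb$, and $n\le4M$. This gives the stated cost.

By Lemma 5 and Markov's inequality,

$$
\sum_t\min(D_t,W)\le2An \tag{4}
$$

except with probability $e^{-A\lambda n}\le\delta^3$. Assume (4). Then the set $F=\{t:D_t>W\}$ has at most $k=2AW$ elements.

In our units $W\ge12A$, so $n\ge6k$. Partition $\{1,\dots,n\}$ into consecutive blocks with lengths between $6k$ and $12k$. Since $|G_{t+1}-G_t|\le1$, each $G_t$ exceeds the average over its block by at most $12k$. Each block contains at most $k$ elements of $F$. Therefore

$$
\sum_{t\in F}G_t\le\frac16\sum_tG_t+12k^2 .
$$

Together with (4) and $D_t\le3G_t/2$, this yields

$$
\sum_tD_t\le2An+\frac14\sum_tG_t+72A^2n .
$$

Smoothness gives $f(x_{t+1})\le f(x_t)-G_t/2+D_t+1/2$. Summing over $t$,

$$
\frac12\sum_tG_t\le M+\frac n2+\sum_tD_t .
$$

Since $M\le n$, the last two displays imply $\sum_tG_t\le300A^2n=\gamma n/8$. Hence at most $n/8$ indices have $G_t>\gamma$. $\square$

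## 4 Addressing the selection issue

Let $K=\min(n,\lceil16\ell\rceil)$, so that $K\le17\ell$. If $K=n$, take all iterates as candidates. Otherwise, draw $K$ candidates uniformly with replacement.

Call a candidate *good* if its gradient norm is at most $\gamma$. On the event of Theorem 4, Hoeffding's inequality shows that at least half of the candidates are good, except with probability at most $\delta^3$.

We test candidates through the score

$$
\varphi(x)=\|v_{8\gamma\tau}(x)\| .
$$

Lemma 3 gives

$$
\|\nabla f(x)\|\le\gamma\ \Rightarrow\ \varphi(x)\le1.5\gamma,
\qquad
\varphi(x)\le3.5\gamma\ \Rightarrow\ \|\nabla f(x)\|\le4\gamma. \tag{5}
$$

All tests use the same clipping level, so they estimate the same number. This is why the logarithm in Theorem 1 is squared for every $p$. Set

$$
J=\lceil\log_2K\rceil,\qquad r=\frac{\gamma}{2J},\qquad a_k=2^k\,\frac{40\ell}{K},\qquad\rho=J^2\max(s,s^q).
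$$

**Lemma 6 (Estimating a score).** For every $x$ and $a\ge2$, one can estimate $\varphi(x)$ within $r$, with failure probability at most $e^{-2a}$, using at most

$$
2+128\rho a+\frac{16a}{\log(2+1/\rho)}
$$

queries.

*Proof.* We use the median-of-means device (Nemirovski and Yudin, 1983). By Lemma 3 and the identity $p+q(2-p)=q$, a reply clipped at $8\gamma\tau$ has variance at most $16\gamma A\max(s,s^q)\le\rho r^2$.

The mean of a block of $\lceil16\rho\rceil$ such replies is therefore farther than $r$ from its expectation with probability at most $\pi=\min(1/16,\rho)$. Return the median of the norms of $m$ independent block means, where $m$ is the least odd integer with $m\ge8a/\log(1/\pi)$. The failure probability is at most

$$
(4\pi)^{m/2}\le\pi^{m/4}\le e^{-2a}.
$$

The cost is at most $128\rho a$ if $\rho\ge1/16$. Otherwise it is at most $2+8a/\log(1/\rho)$. $\square$

> **Algorithm 2: Selection with relaxing thresholds**
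>
> For each candidate $x$ in turn:
> 1. For $k=0,\dots,J$, compute a fresh estimate of $\varphi(x)$ by Lemma 6 with $a=a_k$. If it exceeds $2\gamma+2rk$, drop $x$ immediately.
> 2. If $x$ passes all $J+1$ levels, return it.

**Theorem 7 (Selection).** Suppose that at least half of the candidates are good. With probability at least $1-\delta^3$, Algorithm 2 returns a point with gradient norm at most $4\gamma$ within $C\Psi$ queries.

*Proof.* Imagine that all $K(J+1)$ estimates are drawn in advance, independently. Give an estimate at level $k$ the weight $a_k$, and call it *wrong* if its error exceeds $r$. Let $S$ be the total weight of the wrong estimates. Since $a_0\ge2$,

$$
\mathbb Ee^S\le\prod_{k=0}^J(1+e^{-a_k})^K\le e^K\le e^{17\ell}.
$$

Thus $S<20\ell$ except with probability $\delta^3$. Assume this event.

If a candidate is dropped at a level $k\ge1$, its estimates at levels $k-1$ and $k$ differ by more than $2r$. One of them is wrong, and its weight is at least $a_k/2$. If a good candidate is dropped at level $0$, that estimate is wrong by (5), because $r\le\gamma/2$.

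*Correctness.* Dropping every good candidate would give $S\ge Ka_0/2=20\ell$. So some candidate is returned. Its last estimate has weight $a_J\ge40\ell$ and hence is not wrong. Its score is then at most $3\gamma+r\le3.5\gamma$, and (5) applies.

*Cost.* We add up the weights of the estimates that are actually computed.

- Candidates dropped at level $0$ contribute at most $Ka_0=40\ell$.
- A candidate dropped at a level $k\ge1$ contributes at most $2a_k$. Together, these candidates contribute at most $4S\le80\ell$.
- The returned candidate contributes at most $2a_J\le160\ell$.

The total is at most $280\ell$, so at most $280\ell/a_0=7K$ estimates are computed. By Lemma 6, the number of queries is at most

$$
C\Big(K+\ell\rho+\frac{\ell}{\log(2+1/\rho)}\Big).
$$

Here $K\le4M$ and $J\le C\log M$. If $s\ge1$, the bound is at most $C(M+\ell s^q\log^2M)$.

If $s<1$, then $\rho=J^2s\le C\sqrt M/\kappa$ by (3). Moreover,

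$$
\kappa\le\log(2+1/\rho)+\log(2+J^2\sqrt M)\le C\sqrt M\,\log(2+1/\rho).
$$

In this case the bound is at most $C(M+\ell\sqrt M/\kappa)$. $\square$

*Proof of Theorem 1.* The lower bound was deduced from Theorem 2 in Section 2. For the upper bound, run Algorithm 1, choose the candidates, and run Algorithm 2. Return $0$ if Algorithm 2 drops every candidate or is about to exceed the budget in Theorem 7. This procedure always makes at most $C\Psi$ queries, and it fails with probability at most $3\delta^3\le\delta$. $\square$

## 5 Comparison with existing guarantees

Take $p=2$, fix $\Delta,L,\sigma$, and let $\varepsilon\to0$. Theorem 1 becomes

$$
N\asymp\varepsilon^{-4}+\varepsilon^{-2}\log^2(1/\varepsilon)\log(1/\delta).
$$

Even under light tails, the two-phase bound is of order $\varepsilon^{-4}\log(1/\delta)+\varepsilon^{-2}\log^2(1/\delta)$. With a budget of order $\varepsilon^{-4}$, that bound gives a constant failure probability. Theorem 1 gives failure probability $\exp(-c\,\varepsilon^{-2}/\log^2(1/\varepsilon))$ with a budget of the same order.

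Now take $\log(1/\delta)=\varepsilon^{-2}$. By Theorem 4, $O(\varepsilon^{-4})$ queries produce a list in which seven eighths of the points are $\varepsilon$-stationary. By Theorem 2(c), returning one such point requires $\Omega(\varepsilon^{-4}\log^2(1/\varepsilon))$ queries. Hence no post-processing can turn every averaged guarantee into a single-point guarantee at a constant-factor cost.

## 6 Conclusion

We have determined the minimax budget for returning a stationary point with high probability under a $p$-th moment bound. The budget is the constant-confidence cost plus a term linear in $\log(1/\delta)$, and the coefficient of that term is tight in all parameters. The corresponding questions for sub-Gaussian noise and for mean-squared smooth oracles are not settled here.

## Appendix A: Proof of Lemma 5

Drop the index $t$, and put $Y=\min(D,W)$. For any vector $w$,

$$
\langle w,u\rangle=\|\hat g\|-\langle\hat g-w,u\rangle\ge\|w\|-2\|\hat g-w\|. \tag{6}
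$$

**Case 1: $G\le\tau/2$ and $s\le1$.** Here $\tau=A$, so $Y\le3G/2\le A$.

**Case 2: $G\le\tau/2$ and $s>1$.** Let $Z=\|\hat g-v_\tau(x)\|$. By (6) and Lemma 3, $D\le4+2Z$. In this case $b\ge6\tau(1+2\lambda)$. Applying (2) with $B=V=2\tau$ gives, for $z\ge1$,

$$
\mathbb P(Z\ge z)\le2e^{-bz/(6\tau)}\le2e^{-(1+2\lambda)z}.
$$

Consequently,

$$
\mathbb Ee^{2\lambda Z}\le e^{2\lambda}+\int_1^\infty4\lambda e^{-z}\,dz\le e^{4\lambda},
$$

and $\mathbb Ee^{\lambda Y}\le e^{8\lambda}$.

**Case 3: $G>\tau/2$.** Here $G/s>10^7$. Also $G\ge s^2$, since $q\ge2$. Put $w=[\nabla f(x)]_\tau$. This is a positive multiple of $\nabla f(x)$ with $\|w\|\ge\tau/2$.

The map $m(y)=\max(\tau,\|y\|)$ is $1$-Lipschitz and satisfies $m(y)\ge\|y\|$. Hence $\|y/m(y)-z/m(z)\|\le2\|y-z\|/m(z)$, and so

$$
\|[g]_\tau-w\|\le2\tau\min\big(1,\ \|g-\nabla f(x)\|/G\big).
$$

Call a reply an *outlier* if $\|g-\nabla f(x)\|>G/32$. This has probability at most $32s/G$.

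If at most $b/32$ replies are outliers, then $\|\hat g-w\|\le\tau/8$. In that event (6) gives $\langle w,u\rangle\ge\|w\|/2$, so $D=0$. By (1) and $(1024e)^2<10^7$,

$$
\mathbb P(D>0)\le(1024e\,s/G)^{b/32}\le(s/G)^{b/64}. \tag{7}
$$

Let $y=\min(2G,W)$, so that $Y\le y$. We claim that

$$
\frac{y}{\log(G/s)}\le\frac{4W}{\kappa}.
$$

If $G\ge W$, this follows from $\log(G/s)\ge\kappa/2$. If $G<W$, then $z/\log z$ is increasing for $z\ge e$, which gives $G/\log(G/s)\le W/\log(W/s)\le2W/\kappa$. This proves the claim.

Since $b\ge512\lambda W/\kappa$, the claim gives $(s/G)^{b/128}\le e^{-\lambda y}$. Since $b\ge256$, we also have $(s/G)^{b/128}\le s^2/G^2\le1/G$. By (7), $\mathbb P(D>0)\le e^{-\lambda y}/G$. Therefore

$$
\mathbb Ee^{\lambda Y}\le1+\mathbb P(D>0)\,\lambda ye^{\lambda y}\le1+2\lambda\le e^{A\lambda}.\qquad\square
$$

## Appendix B: Proof of Theorem 2(a) and (b)

In Appendices B and C we take $L=\varepsilon=1$. Fix an algorithm with budget $T$ whose failure probability is at most $\delta$ on every instance.

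### B.1 Constant confidence

We use the following result of Arjevani et al. (2023), which is the unscaled form of their lower bound for randomized algorithms.

> There is a universal constant $A_0$ with the following property. For every integer $m\ge3$ and every $\theta\in(0,1]$, there is a distribution over instances in some dimension such that:
> - each function is $A_0$-smooth and has gap at most $A_0m$;
> - each oracle returns $\nabla f(x)+(z/\theta-1)w(x)$, where $z\sim\mathrm{Bernoulli}(\theta)$ and $\|w(x)\|\le A_0$;
> - for every randomized algorithm, with probability at least $1/2$, all of its first $m/(4\theta)$ queries have gradient norm at least $1/2$.

Replace $f$ by $16A_0f(x/(4A_0))$. This function is $1$-smooth, its gradients are multiplied by $4$, and its gap is at most $16A_0^2m$. The $p$-th moment of the noise is at most $2(4A_0)^p\theta^{1-p}$, and it is zero when $\theta=1$.

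We may therefore take $m=\lfloor M/(16A_0^2)\rfloor$ and $\theta=\min(1,Cs^{-q})$. Counting the output as one more query gives $T+1>m/(4\theta)$. For $M_0$ large enough, this proves (a). $\square$

### B.2 A hidden ascent

Let $K=\lfloor\sqrt M/4\rfloor\ge4$, $H=4K$ and $P=2HK=H^2/2$. For $j=1,\dots,K$, define

$$
w_j(x)=\sum_{m\in\mathbb Z}\big(H-|x-2Hj-mP|\big)_+,\qquad f_j'(x)=w_j(x)-2 .
$$

The sets $I_j=\{w_j>0\}$ are pairwise disjoint. Each $f_j'$ is $1$-Lipschitz and integrates to $H^2-2P=0$ over a period. So $f_j$ is periodic, and its gap is at most $2P\le M$. Outside $I_j$ we have $|f_j'|=2$.

Put $\pi=\frac12\min(1,(s/H)^p)$. The oracle returns $-2$ with probability $\pi$, and $-2+w_j(x)/(1-\pi)$ otherwise. It is unbiased, and the $p$-th moment of its noise is at most $2\pi H^p\le s^p$.

Fix the algorithm's random seed, and run it with every reply equal to $-2$. At least $K/2$ of the sets $I_j$ receive at most $2T/K$ queries, and at most one set contains the output. So at least $K/4$ of the sets receive at most $2T/K$ queries and miss the output.

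For each such $j$, instance $j$ produces exactly this run with probability at least $\pi^{2T/K}$, and the run is a failure. Averaging over $j$ and the seed gives

$$
\delta\ge\tfrac14\,\pi^{2T/K}.
$$

Since $\ell\ge2\log4$ and $\log(1/\pi)\le3\kappa$, we obtain $T\ge K\ell/(12\kappa)$. This proves (b). $\square$

## Appendix C: Proof of Theorem 2(c)

We build a chain of $K$ links, each with an adjustable slope. We then run the algorithm against a reference oracle under which the apparent slope of a link increases slowly as the link is queried. Every such run is fairly likely under some true instance on which the output is not stationary.

### C.1 The instances

Fix two smooth nondecreasing functions:

- $\Gamma$, which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$;
- $\Phi$, which equals $0$ on $(-\infty,-2]$, is constant on $[4,\infty)$, and has $\Phi'\ge5$ on $[-1,3]$.

Let $K=2^J$ with $J\ge1$, let $e_1,\dots,e_K\in\mathbb R^d$ be orthonormal, and write $y_i=\langle e_i,x\rangle$. For $R\ge1$, define

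$$
B_i(x)=\Gamma\Big(2-\frac{\|x\|}R\Big)\,\Gamma\Big(1-\sum_{j<i}(3-y_j)_+^2\Big),
$$

$$
\alpha_i=B_i\,\Gamma(y_i-1)\,\Phi(y_i),\qquad\beta_i=B_i\,\big(1-\Gamma(y_i-1)\big)\,\Phi(y_i).
$$

The sum inside $B_i$ has a $2$-Lipschitz gradient, whose norm is at most $2$ wherever the sum is at most $1$. Hence one universal constant $C_0\ge1$ bounds the values, the gradient norms and the gradient Lipschitz constants of all $\alpha_i$ and $\beta_i$.

Take $R=2C_0K+2$. For $\mu\in[0,1]^K$, set

$$
f_\mu(x)=\tfrac12\|x\|^2-\sum_{i=1}^K\big(\alpha_i(x)+\mu_i\beta_i(x)\big).
$$

This function is $R$-smooth and has gap at most $R$. The rescaled function $Rf_\mu(x/R)$ is $1$-smooth, has the same gradients at corresponding points, and has gap at most $R^2$. We may therefore work directly with $f_\mu$ whenever $R^2\le M$.

**Lemma 8 (Nonstationarity).** We have $\|\nabla f_\mu(x)\|>1$ in each of the following cases:

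1. $\|x\|\ge R$.
2. $\|x\|<R$, $y_K<3$, and $\mu_i=1$ for the first index $i$ with $y_i<3$.

*Proof.* In the first case, $\|\nabla f_\mu(x)\|\ge R-2C_0K=2$.

In the second case, the first factor of every $B_j$ equals $1$ near $x$. The summands with $j<i$ do not depend on $y_i$, and those with $j>i$ are nondecreasing in $y_i$. Along the direction $e_i$, summand $i$ equals $\Phi(y_i)$. Hence

$$
\langle\nabla f_\mu(x),e_i\rangle\le y_i-\Phi'(y_i)<-1.\qquad\square
$$

Say that a query $x$ *pulls link $i$* if $\|x\|\le2R$ and $i$ is the first index with $y_i\le2$. In that case $\nabla\beta_j(x)=0$ for all $j\ne i$. If $x$ pulls no link, then every $\nabla\beta_j(x)$ vanishes.

Put $h=(2C_0^p/s^p)^{1/(p-1)}$, and choose $s_0$ so that $h\le1/2$ for all $s\ge s_0$. On a pull of link $i$, the oracle draws $z\sim\mathrm{Bernoulli}(h\mu_i)$ and returns

$$
g=x-\sum_j\nabla\alpha_j(x)-\frac zh\nabla\beta_i(x). \tag{8}
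$$

If no link is pulled, the last term is omitted. The oracle is unbiased, and the $p$-th moment of its noise is at most $2C_0^ph^{1-p}=s^p$.

The vector $\mu$ affects the replies only through the law of the coins. Let $\mathbb P_\mu$ be the joint law of the algorithm's seed and the coins drawn during its run.

### C.2 The reference experiment

Let $n_0=\lceil2T/K\rceil$. The first $n_0$ pulls of a link have *level* $0$. For $k\ge1$, its pulls numbered in $(2^{k-1}n_0,\,2^kn_0]$ have level $k$. Since $2^Jn_0\ge T$, no level exceeds $J$.

In the reference experiment, replies are still given by (8), but a pull at level $k$ uses $z\sim\mathrm{Bernoulli}(hk^2/J^2)$. Let $\mathbb Q$ be the resulting law.

**Lemma 9 (The end of the chain stays hidden).** For $d$ large enough, there is a choice of $e_1,\dots,e_K$ such that

$$
\mathbb Q\big(\|\hat x\|\ge R\ \text{ or }\ \langle e_K,\hat x\rangle<3\big)\ge3/4 .
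$$

*Proof.* Draw the orthonormal frame uniformly. Draw the seed and the coins of all links in advance, independently of the frame.

Consider the following surrogate run. It is in *phase $m$* when $m$ is the first link with fewer than $n_0$ pulls. In this phase, a query with $\|x\|\le2R$ pulls the first link $i<m$ with $y_i\le2$, or link $m$ if there is none. The reply is (8) with the sum restricted to $j<m$. The phase never exceeds $1+T/n_0\le K$.

A pull of link $m$ in phase $m$ has level $0$, so its coin is $z=0$. Therefore all queries made in phase $m$, and the output if it is produced in that phase, are determined by the seed, the coins and $e_1,\dots,e_{m-1}$. Given these, each $e_j$ with $j\ge m$ is uniform on the unit sphere of a subspace of dimension at least $d-K$.

Call the run *exceptional* if, for some $m$, one of these points has $\|x\|\le2R$ and $|y_j|\ge1$ for some $j\ge m$. By Chebyshev's inequality and a union bound, this has probability at most

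$$
\frac{4R^2K^2(T+1)}{d-K},
$$

which is at most $1/4$ for large $d$.

Suppose the run is not exceptional. Then $\nabla\alpha_j(x)=0$ for all $j\ge m$ at every query of phase $m$, and the surrogate pulls the same link as the reference experiment. By induction, the two runs coincide. Their output satisfies $\|\hat x\|>2R$ or $|\langle e_K,\hat x\rangle|<1$. Averaging over the frame proves the lemma. $\square$

Fix such a dimension and frame.

### C.3 Change of measure

Let $\mathcal G=\{k^2/J^2:1\le k\le J\}^K$. For $\mu\in\mathcal G$, let $Z_\mu=d\mathbb Q/d\mathbb P_\mu$. Let $S_\mu$ be the sum, over all pulls, of the $\chi^2$-divergence of the reference coin from the coin under $\mu$.

Under $\mathbb Q$, the likelihood ratio of one coin has conditional mean $1+\chi^2\le e^{\chi^2}$. Hence $\mathbb E_{\mathbb Q}[Z_\mu e^{-S_\mu}]\le1$. By Markov's inequality and a union bound, with $\mathbb Q$-probability at least $3/4$,

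$$
Z_\mu\le4J^Ke^{S_\mu}\qquad\text{for all }\mu\in\mathcal G. \tag{9}
$$

Let $E$ be the intersection of this event with the event of Lemma 9. Then $\mathbb Q(E)\ge1/2$.

To each run in $E$, assign $\hat\mu\in\mathcal G$ as follows. Suppose link $i$ was pulled $n_i$ times, and let $k_i$ be the level of its last pull, with $k_i=0$ if $n_i=0$. Set

$$
\hat\mu_i=\max(k_i,1)^2/J^2 .
$$

If $\|\hat x\|<R$, make one exception: set $\hat\mu_i=1$ for the first $i$ with $\langle e_i,\hat x\rangle<3$. By Lemma 8, the run is a failure on $f_{\hat\mu}$.

We now bound $S_{\hat\mu}$. If $\hat\mu_i=k'^2/J^2$, then a pull of link $i$ at a level $k\le k'$ contributes

$$
\frac{h^2(k'^2-k^2)^2/J^4}{h\hat\mu_i(1-h\hat\mu_i)}\le\frac{8h(k'-k)^2}{J^2}.
$$

A link has at most $2^kn_0$ pulls at level $k$, and $\sum_{j\ge0}j^22^{-j}=6$. There are three kinds of links.

- An ordinary link with $k_i=0$ contributes at most $8hn_i/J^2$.
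- An ordinary link with $k_i\ge1$ has $n_i>2^{k_i-1}n_0$. It contributes at most $96hn_i/J^2$.
- The link set to $1$ by the exception contributes at most $48h\,2^Jn_0/J^2\le48h(2T+K)/J^2$.

Since $\sum_in_i\le T$ and $h\le1/2$,

$$
S_{\hat\mu}\le S:=192hT/J^2+24K. \tag{10}
$$

Some fixed $\mu\in\mathcal G$ satisfies $\mathbb Q(E,\ \hat\mu=\mu)\ge1/(2J^K)$. For this $\mu$, (9) and (10) give

$$
\delta\ge\mathbb P_\mu(E,\ \hat\mu=\mu)\ge\frac{e^{-S}}{8J^{2K}}.
$$

Taking logarithms and using $K=2^J\ge2$,

$$
\ell\le\frac{192hT}{J^2}+24K+2K\log J+\log8\le\frac{192hT}{J^2}+14K^2 .
$$

Finally, let $K$ be the largest power of two with $28K^2\le\ell$ and $(2C_0K+2)^2\le M$. Since $\ell\ge\sqrt M$ and $M\ge M_0$, we have $K\ge2$ and $J\ge c\log M$. Therefore

$$
T\ge\frac{\ell J^2}{384h}\ge c\,\ell s^q\log^2M.\qquad\square
$$

## Appendix D: Technical limitations

- The oracle returns gradients only, and the budget is a hard cap. Theorem 2(b) and (c) make no claim about oracles that also return function values, or about budgets that hold only in expectation.
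- Theorem 2(a) and (c) use high dimension. The upper bound holds in every dimension.
- The lower bounds use noise that satisfies only the moment condition. They make no claim about sub-Gaussian noise of the same scale.
- The algorithms take the problem parameters as input, and their constants are chosen for the proofs rather than for practice.
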